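# Sharp Conditions for Autoencoder-Based Style Transfer with Dependent Content and Imperfect Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional autoencoder is known to convert style exactly when content is independent of style, the content probabilities are distinct, reconstruction is perfect, and the code is exactly independent of style. We replace these four requirements by one quantitative theorem for the objective "reconstruction error plus $\lambda$ times mutual information". For each joint law of discrete content and style, we determine, up to constants, the worst conversion error of a model trained to within $\eta$ of the optimum. The constants do not depend on the alphabet sizes. In particular, all minimizers convert exactly if and only if all styles put the contents in the same strict order of frequency. The theorem holds for $\lambda<1/(2B)$, where $B$ bounds a log-likelihood ratio that vanishes under independence, and this threshold is optimal. We also give matching upper and lower bounds on the error attainable from finitely many unpaired samples.

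## 1 Introduction

Many systems for voice conversion, image editing and representation steering train an autoencoder to reconstruct its input while removing a style attribute from the code. They then decode with a different attribute. The training data contain no converted examples, so it is not evident that the output retains the right content.

Anonymous (2026, Theorem 1) explains this in an ideal setting. Suppose that discrete content $S$ is independent of style $C$, that the generator is injective, and that the law of $S$ has no symmetry. Then perfect reconstruction and a code independent of $C$ imply exact conversion. The two properties are also necessary, up to an equivalent model or under a minimal-entropy assumption. Simai et al. (2026) obtain the same sufficient condition for concept steering.

Two questions remain. First, content usually depends on style, since different speakers use words at different rates. A code that equals the content is then not independent of style. Second, training never reaches the optimum exactly. The error bound of Anonymous (2026, Lemma 2) assumes that observations with equal content already have nearby codes. That is a condition on paired data, and it is not derived from a small dependence penalty.

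We answer both questions. Let $W(\eta)$ be the largest conversion error among models whose loss is within $\eta$ of the minimum. Theorem 1 shows that, up to constant factors in the value and in the argument,

$$W(\eta)\ \approx\ b+\Omega(\eta).$$

Here $b$ is the probability that two styles give a content different frequency ranks, and $\Omega$ is an explicit function of the gaps between consecutive probabilities. The earlier theorem is the case of independent content, distinct probabilities and $\eta=0$.

## 2 Notations

Logarithms are natural and $0\log0=0$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $y_+=\max(y,0)$. The relation $\asymp$ means equality up to positive constant factors.

## 3 Problem Formulation

The content $S$ and the style $C$ take values in finite or countable sets $\mathbb S$ and $\mathbb C$, each with at least two elements. **They need not be independent.** Put

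$$q_c=P(C=c),\qquad p(s\mid c)=P(S=s\mid C=c),\qquad \theta=1-\max_c q_c .$$

We observe $C$ and $X=f(S,C)$, where $f$ is unknown and has image $\mathbb X$.

A converter is a map $g:\mathbb X\times\mathbb C\to\mathbb X$. Let the target style $C'$ have law $q$ and be independent of $(S,C)$. The reconstruction and conversion errors are

$$\mathrm{rec}(g)=P\big(g(X,C)\ne X\big),\qquad \mathrm{err}(g)=P\big(g(X,C')\ne f(S,C')\big).$$

Conversion is *exact* if $g(f(s,c),c')=f(s,c')$ for all $s,c,c'$. We compare two converters by $\mathrm{dist}(g,g')=P(g(X,C')\ne g'(X,C'))$.

## 4 Learning Framework

A *model* is a converter $g(x,c)=d(e(x),c)$ together with its encoder $e$ and decoder $d$. These are arbitrary deterministic maps, and the code space is arbitrary. With code $Z=e(X)$ and weight $\lambda>0$, the objective is

$$\mathcal L_\lambda(g)=\mathrm{rec}(g)+\lambda I(Z;C).\tag{1}$$

This is objective (4) of Anonymous (2026) with the zero–one discrepancy and the mutual information penalty. Section 7 discusses other choices.

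One model will serve as a reference. For each $c$, list the contents as $s_{c,1},s_{c,2},\dots$ in nonincreasing order of $p(\cdot\mid c)$, breaking ties by a fixed order on $\mathbb S$. Call the index $k$ a *rank* and the pair $(c,k)$ a *cell*. Define

$$p_{c,k}=p(s_{c,k}\mid c),\qquad x_{c,k}=f(s_{c,k},c),\qquad m_k=\sum_c q_c\,p_{c,k}.$$

Let $K$ be the rank of $S$ in style $C$, so that $P(K=k)=m_k$. If $|\mathbb S|=N<\infty$, set $p_{c,N+1}=m_{N+1}=0$.

**Definition 1 (Rank model).** For injective $f$, the model $g^\star$ has encoder $e^\star(x_{c,k})=k$ and decoder $d^\star(k,c)=x_{c,k}$. We set

$$b=\mathrm{err}(g^\star),\qquad W(\eta)=\sup\{\mathrm{err}(g):\mathcal L_\lambda(g)\le\mathcal L_\lambda(g^\star)+\eta\}.$$

## 5 Theoretical Analysis of Conversion Task

### 5.1 Data Generation Assumptions

The following two assumptions are in force throughout.

**Assumption 1 (Generative model).** The map $f$ is injective, and every pair $(s,c)$ has positive probability.

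Thus $g$ converts exactly if and only if $\mathrm{err}(g)=0$.

**Assumption 2 (Bounded imbalance).** The number $B=\sup_{c,k}|\log(p_{c,k}/m_k)|$ is finite. We write $\Lambda=\exp B$.

Assumption 2 is automatic for finite alphabets. On any alphabets, independence of $S$ and $C$ gives $B=0$ and $b=0$.

The next condition is not assumed. It will turn out to characterize exact conversion.

**Definition 2 (Common strict ranking).** The law of $(S,C)$ has a common strict ranking if $\mathbb S$ can be enumerated so that $p(s_1\mid c)>p(s_2\mid c)>\cdots$ for every $c$.

Under independence, this is the asymmetry assumption of Anonymous (2026). Unlike independence, it defines an open set of joint laws on finite alphabets.

**Definition 3 (Confusion profile).** Define the relative gaps

$$\gamma_{c,k}=1-\frac{p_{c,k+1}}{p_{c,k}},\qquad \bar\gamma_k=1-\frac{m_{k+1}}{m_k}.$$

For a set $A$ of cells, let

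$$w(A)=\sum_{(c,k)\in A}q_c\,p_{c,k},\qquad \mathrm{cost}(A)=\sum_{(c,k)\in A}q_c\,p_{c,k}\,\gamma_{c,k}\,\bar\gamma_k .$$

The confusion profile is $\Omega(u)=\sup\{w(A):\mathrm{cost}(A)\le u\}$.

Roughly, the cost of $(c,k)$ is the increase in mutual information caused by exchanging ranks $k$ and $k+1$ in style $c$. The quantities $B$, $\Omega$ and $\mathcal L_\lambda(g^\star)=\lambda I(K;C)$ depend only on the observable law of $(X,C)$.

### 5.2 Sufficiency

With dependent content, a model can lower the mutual information by giving up some reconstruction. The first lemma bounds this saving and isolates a nonnegative remainder that detects misaligned codes.

**Lemma 1 (Decomposition of the penalty).** Every model satisfies

$$I(Z;C)\ \ge\ I(K;C)-2B\,\mathrm{rec}(g)+\mathcal D(e),$$

where $\mathcal D(e)\ge0$ is defined in (4) below.

The proof is in Appendix A. To turn the remainder into a bound on conversion, we label each code value by the rank that its overall probability suggests. Any style that uses this value for a different rank must pay a corresponding cost.

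**Proposition 1 (Sufficiency).** Let $2\lambda B<1$ and $\kappa=\min(\lambda,1-2\lambda B)$. Then $g^\star$ minimizes $\mathcal L_\lambda$. Every model with $\mathcal L_\lambda(g)\le\mathcal L_\lambda(g^\star)+\eta$ satisfies

$$\mathrm{dist}(g,g^\star)\le5\Lambda\,\Omega(16\eta/\kappa).$$

If $\eta=0$ and all $\gamma_{c,k}$ are positive, then $\mathrm{rec}(g)=0$ and $e(x_{c,k})$ does not depend on $c$.

The proof is in Appendix B. It uses no smoothness of the model and no bound on the number of code values.

### 5.3 Necessity

#### 5.3.1 Necessity of the Confusion Profile

The profile is also a lower bound for each individual law.

**Proposition 2 (Necessity).** If $2\lambda B<1$, then for all $\eta\ge0$,

$$W(\eta)\ \ge\ \frac{\theta}{24\Lambda}\,\Omega\Big(\frac{\eta}{4+2\lambda}\Big).$$

The proof is in Appendix C.

#### 5.3.2 Necessity of the Bound on the Penalty Weight

**Proposition 3 (Optimal threshold).** For every $B>0$ there is a law with two styles, a common strict ranking and imbalance $B$ such that, for every $\lambda>1/(2B)$,

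$$\inf_g\mathcal L_\lambda(g)<\inf\{\mathcal L_\lambda(g):g\text{ converts exactly}\}.$$

The proof is in Appendix D.

#### 5.3.3 Necessity of a Common Ranking

No other objective can enlarge the class of laws in Definition 2.

**Proposition 4 (Maximality).** Consider a procedure that maps the law of $(X,C)$ to a converter. Suppose it is exact for all laws with a common strict ranking and all injective generators. Then, for every other law of $(S,C)$, it fails for some injective generator.

*Proof.* Suppose two contents are tied in some style. Exchanging their observations in that style alone preserves the law of $(X,C)$ and changes the exact converter. The procedure therefore fails for one of the two generators.

Suppose there are no ties. The content $K$ with generator $(k,c)\mapsto x_{c,k}$ has a common strict ranking and produces the same $(X,C)$. The procedure must therefore output $g^\star$. Its error for the original content is $b$, which is positive because the rankings differ. ∎

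### 5.4 Characterization of Attribute Conversion

**Theorem 1 (Characterization of exact and approximate conversion).** Let Assumptions 1 and 2 hold. Let $\lambda>0$ satisfy $2\lambda B<1$, and put $\kappa=\min(\lambda,1-2\lambda B)$.

1. The rank model minimizes $\mathcal L_\lambda$, and for every $\eta\ge0$,
$$\max\Big\{b,\ \frac{\theta}{24\Lambda}\,\Omega\Big(\frac{\eta}{4+2\lambda}\Big)\Big\}\ \le\ W(\eta)\ \le\ b+5\Lambda\,\Omega\Big(\frac{16\eta}{\kappa}\Big).$$

2. The following are equivalent: the law has a common strict ranking; every minimizer of $\mathcal L_\lambda$ converts exactly; $W(\eta)\to0$ as $\eta\to0$.

3. Under a common strict ranking, a model converts exactly if and only if it computes the same function as $g^\star$. Moreover, the following are equivalent:
   - (a) $g$ minimizes $\mathcal L_\lambda$;
   - (b) $\mathrm{rec}(g)=0$ and $I(Z;C)\le I(S;C)$;
   - (c) there is an injection $T$ with $e(f(s,c))=T(s)$ and $d(T(s),c)=f(s,c)$ for all $s,c$.

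   If $H(S)<\infty$, they are also equivalent to:
   - (d) $\mathrm{rec}(g)=0$, and $H(Z)$ is minimal among models that reconstruct perfectly.

*Proof.* Part 1 combines Propositions 1 and 2 with the inequalities $\mathrm{err}(g)\le b+\mathrm{dist}(g,g^\star)$ and $W(\eta)\ge\mathrm{err}(g^\star)=b$.

By part 1, $W(0)=0$ if and only if $b=0$ and $\Omega(0)=0$. The first equality says that $s_{c,k}$ does not depend on $c$. The second says that there are no ties. Together they are Definition 2. For every $t>0$,

$$\Omega(u)\le w\{(c,k):\gamma_{c,k}\bar\gamma_k\le t\}+u/t .$$

In the absence of ties, letting $u\to0$ and then $t\to0$ gives $\Omega(u)\to0$. Since $W$ is nondecreasing, part 2 follows.

In part 3, the first claim holds because $b=0$. Proposition 1 gives (a)⇒(c), where $T$ is injective because reconstruction is perfect. The implication (c)⇒(b) is immediate. Since $K$ is a relabeling of $S$, we have $I(K;C)=I(S;C)$, which gives (b)⇒(a).

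Finally, perfect reconstruction makes $e(f(\cdot,c))$ injective for each $c$, so $H(Z)=I(Z;C)+H(S\mid C)$. Among such models the minimum of $I(Z;C)$ is $I(S;C)$, by Lemma 1. Hence (b)⇔(d). ∎

If $S$ and $C$ are independent, every $\lambda>0$ is allowed, and (b) says that reconstruction is perfect and $Z$ is independent of $C$. Part 3 then gives all three statements of Theorem 1 of Anonymous (2026), whose entropy argument also needs $H(S)<\infty$. It strengthens the third statement as well: minimal entropy and perfect reconstruction imply exact conversion, which therefore need not be assumed.

On finite alphabets with a common strict ranking, part 1 shows that conversion stays exact for all

$$\eta<\frac{\kappa}{16}\min_{c,k}q_c\,p_{c,k}\,\gamma_{c,k}\,\bar\gamma_k .$$

## 6 Conversion Error Bound from Finite Samples

Suppose a learner receives $n\ge1$ independent observations from each style, with no pairing. Take the observations to be integers. For a fixed law of $(S,C)$, let

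$$R_n=\inf_{\hat g}\ \sup_f\ \mathbb E\,\mathrm{err}(\hat g).$$

The supremum is over injections $f:\mathbb S\times\mathbb C\to\mathbb N$. The infimum is over all learners that output a map $\mathbb N\times\mathbb C\to\mathbb N$, including those that know the law of $(S,C)$. Put $p_{\max}=\sup_c p_{c,1}$ and

$$\Psi(t)=\sum_{c,k}q_c\,p_{c,k}\exp\big(-t\,p_{c,k}\gamma_{c,k}^2\big).$$

**Theorem 2 (Finite-sample error).** If $b=0$, then

$$R_n\le110\,\Lambda\,\Psi(n/32).$$

Matching observations by their empirical frequency ranks achieves this bound without knowledge of the law. If also $p_{\max}\le1/2$, then

$$R_n\ge\frac{\theta}{12\Lambda^2}\,\Psi(8n).$$

The proof is in Appendix E.

**Example 1 (Power laws).** Let $p(k\mid c)\propto(k+t_c)^{-a}$ for $k\ge1$, where $a>1$ and the shifts $t_c\ge0$ are bounded. Content depends on style unless the shifts are equal. Here $b=0$, $B<\infty$, $p_{c,k}\asymp k^{-a}$ and $\gamma_{c,k}\asymp\bar\gamma_k\asymp1/k$.

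The cells with $k\ge M$ have mass $\asymp M^{1-a}$ and cost $\asymp M^{-1-a}$. A set of cost at most $u$ has mass $O(M^2u)$ in the remaining cells. Taking $M\asymp u^{-1/(a+1)}$ gives, for fixed admissible $\lambda$ and small $\eta$,

$$W(\eta)\asymp\eta^{(a-1)/(a+1)}.$$

Likewise, split the series for $\Psi(t)$ at $k=t^{1/(a+2)}$ and use $\exp(-y)\le1/y$ on the initial terms. If $p_{\max}\le1/2$, this gives

$$R_n\asymp n^{-(a-1)/(a+2)}.$$

**Example 2 (Diffuse content).** For every law, telescoping gives $\sum_kp_{c,k}\gamma_{c,k}=p_{c,1}$ and $\sum_km_k\bar\gamma_k=m_1$. By Markov's inequality, cells of total mass at least $1/2$ have both gaps at most $4p_{\max}$. Hence

$$\Omega(16p_{\max}^2)\ge\tfrac12,\qquad \Psi\big(1/(16p_{\max}^3)\big)\ge\tfrac12\exp(-1).$$

For fixed $B$, $\lambda$ and $\theta$, a small conversion error can therefore be guaranteed only at excess loss $O(p_{\max}^2)$. Any learner also needs at least of order $p_{\max}^{-3}$ samples per style. Both limits apply even when content is independent of style and all its probabilities are distinct.

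## 7 Remark on the Training Objective

**Other discrepancies.** Suppose the reconstruction discrepancy vanishes on the diagonal of $\mathbb X\times\mathbb X$ and lies in $[1,M]$ elsewhere. Rescaled squared error on a finite $\mathbb X$ is an example. The resulting objective dominates (1) and equals it at $g^\star$, so the upper bound of Theorem 1 is unchanged. The constructions in Appendix C give the lower bound with $\eta/M$ in place of $\eta$.

**Adversarial independence.** For finitely many styles, the cross-entropy of an optimal style discriminator is $H(C)-I(Z;C)$. Adversarial training against that discriminator therefore optimizes (1) up to an additive constant.

## 8 Related Work

**Autoencoders with independent codes.** Shaham et al. (2022) study recovery of a latent variable from reconstruction and independence. Our setting, and the ideal case of Theorem 1, come from Anonymous (2026). Simai et al. (2026) prove exact steering in the same ideal case. For imperfect models they bound the recovery of content given the original style, and they examine dependent content by simulation. Basu Roy Chowdhury et al. (2025) construct lossless concept erasure when the conditional laws are permutations of one another, which is our case $B=0$. They use randomized encoders otherwise.

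**Identifiable domain translation.** Shrestha and Fu (2024) remove measure-preserving symmetries by matching several conditional distributions. Shrestha et al. (2026) study identifiability from a single alignment, and Timilsina et al. (2026) separate content from style through a differential independence condition. These works use side information or geometric structure that our setting does not provide.

**Rearrangement and transport.** The optimality of sorting for submodular costs is classical (Lorentz, 1953; Carlier, 2003). So is the construction of dual potentials by integration along a monotone curve; see also Bartz et al. (2018). Lemma 1 applies that idea to mutual information. What we add is the treatment of lossy encoders, the optimal threshold on $\lambda$, and the two-sided bound on conversion error.

**Frequency analysis.** Matching symbols by frequency rank is the traditional attack on substitution ciphers. Lacharité and Paterson (2015) justify it by maximum likelihood. Theorem 2 bounds its error for each law, and our lower bound uses the standard methods of Assouad and Le Cam (Tsybakov, 2009).

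## 9 Conclusion

Below the threshold $\lambda=1/(2B)$, minimizing reconstruction error plus mutual information matches observations across styles by frequency rank. This gives exact conversion precisely when the styles share a strict ranking, whether or not content is independent of style. The gaps between consecutive probabilities determine how accurately the model must be trained and how many samples it needs.

## A Proof of Lemma 1

**Potentials.** Define $\phi_c:[0,\infty)\to[0,\infty)$ by $\phi_c(0)=0$ and $\phi_c(m_k)=p_{c,k}$, with affine interpolation on each $[m_{k+1},m_k]$. For $t\ge m_1$, put $\phi_c(t)=t\,p_{c,1}/m_1$. This is well defined, because $m_k=m_{k+1}$ forces $p_{c,k}=p_{c,k+1}$ for all $c$. Each $\phi_c$ is continuous and nondecreasing, and

$$t/\Lambda\le\phi_c(t)\le\Lambda t,\qquad\sum_cq_c\,\phi_c(t)=t.\tag{2}$$

For $v\ge0$ and $t>0$, set

$$V_c(t)=\int_0^t\phi_c(y)\frac{dy}{y},\qquad F_c(v,t)=v\log\frac vt-v+V_c(t),$$

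$$U_c(v)=\inf_{t>0}F_c(v,t),\qquad D_c(v,t)=F_c(v,t)-U_c(v).$$

Then $U_c(0)=0$ and $\partial_tF_c=(\phi_c(t)-v)/t$. For $v>0$, the infimum is therefore attained at any $\tau$ with $\phi_c(\tau)=v$. Integrating the derivative gives, for all $v\ge0$,

$$D_c(v,t)=\int_0^t(\phi_c(y)-v)_+\frac{dy}{y}+\int_t^\infty(v-\phi_c(y))_+\frac{dy}{y}.\tag{3}$$

**Each $U_c$ is $B$-Lipschitz.** Write

$$U_c(v)=v\log v-v+\inf_{t>0}\big(V_c(t)-v\log t\big).$$

The infimum is a finite concave function of $v>0$, with supergradient $-\log\tau$ at $v$. Hence $U_c$ is locally Lipschitz on $(0,\infty)$, and almost everywhere

$$U_c'(v)=\log(v/\tau)=\log\big(\phi_c(\tau)/\tau\big)\in[-B,B].$$

By (2), $|U_c(v)|=|F_c(v,\tau)|\le(B+1+\Lambda^2)v$. So $U_c$ is continuous at zero, and the claim follows.

**An identity for the mutual information.** For $z$ in the image of $e$, let $r_c(z)=P(Z=z\mid C=c)$ and $r(z)=P(Z=z)>0$. Define

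$$\mathcal D(e)=\sum_{c,z}q_c\,D_c\big(r_c(z),r(z)\big).\tag{4}$$

By (2), $\sum_cq_cV_c(r(z))=r(z)=\sum_cq_cr_c(z)$. Therefore

$$I(Z;C)=\sum_{c,z}q_cF_c\big(r_c(z),r(z)\big)=\sum_{c,z}q_cU_c\big(r_c(z)\big)+\mathcal D(e).\tag{5}$$

The rearrangement is valid because $|U_c(v)|\le Bv$ and $D_c\ge0$. Since $D_c(p_{c,k},m_k)=0$, applying (5) to $e^\star$ gives

$$I(K;C)=\sum_{c,k}q_cU_c(p_{c,k}).\tag{6}$$

**Comparison.** Say that rank $k$ *owns* $z$ in style $c$ if $e(x_{c,k})=z$ and $d(z,c)=x_{c,k}$. There is at most one owner, which we denote by $o_c(z)$. If there is none, put $o_c(z)=\infty$, with the convention $p_{c,\infty}=0$. Let

$$\beta_c(z)=r_c(z)-p_{c,o_c(z)}\ge0,\qquad\epsilon_c=P\big(g(X,C)\ne X\mid C=c\big).$$

Then $\sum_z\beta_c(z)=\epsilon_c$. The ranks that own no code value in style $c$ also have total conditional probability $\epsilon_c$. Using the Lipschitz bound once for each of these facts,

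$$\sum_zU_c(r_c(z))\ \ge\ \sum_zU_c(p_{c,o_c(z)})-B\epsilon_c\ \ge\ \sum_kU_c(p_{c,k})-2B\epsilon_c .$$

Average over $c$ and apply (5) and (6). ∎

## B Proof of Proposition 1

Keep the notation of Appendix A and write $\epsilon=\mathrm{rec}(g)$. Lemma 1 gives

$$\mathcal L_\lambda(g)-\mathcal L_\lambda(g^\star)\ge(1-2\lambda B)\epsilon+\lambda\mathcal D(e)\ge\kappa\big(\epsilon+\mathcal D(e)\big).$$

Thus $g^\star$ is a minimizer, and $\epsilon+\mathcal D(e)\le\eta/\kappa$.

**Labels.** Let $\mu_k=(m_k+m_{k+1})/2$. The *label* $j(z)$ is the least rank $k$ with $r(z)\ge\mu_k$, or $\infty$ if there is none. Call $(c,z)$ *mismatched* if $o_c(z)\ne j(z)$.

Fix a mismatched pair, and abbreviate $o=o_c(z)$, $j=j(z)$, $\beta=\beta_c(z)$ and $D=D_c(r_c(z),r(z))$. We claim that every rank $k$ with $\min(o,j)\le k<\max(o,j)$ satisfies

$$p_{c,k}\,\gamma_{c,k}\,\bar\gamma_k\le8(D+\beta).\tag{7}$$

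Put $\Delta=m_k-m_{k+1}$ and $\Delta_c=p_{c,k}-p_{c,k+1}$. The left side of (7) equals $\Delta_c\Delta/m_k$, so we may assume $\Delta>0$.

If $o\le k<j$, then $r_c(z)\ge p_{c,k}$ and $r(z)<\mu_k$. The second integral in (3) gives

$$D\ge\frac1{m_k}\int_{\mu_k}^{m_k}\big(p_{c,k}-\phi_c(y)\big)\,dy=\frac{\Delta_c\Delta}{8m_k}.$$

If $j\le k<o$, then $r(z)\ge\mu_j\ge\mu_k$ and $r_c(z)\le p_{c,k+1}+\beta$. The first integral in (3) gives

$$D\ge\frac1{m_k}\int_{m_{k+1}}^{\mu_k}\big(\phi_c(y)-p_{c,k+1}-\beta\big)\,dy\ge\frac{\Delta_c\Delta}{8m_k}-\beta .$$

This proves (7).

**Marked cells.** Each mismatched pair $(c,z)$ marks the cell $(c,\min(o,j))$. If $\max(o,j)$ is finite, it also marks $(c,\max(o,j)-1)$. Let $A$ be the set of marked cells. Each pair marks at most two cells, and (7) applies to both. Hence

$$\mathrm{cost}(A)\le16\big(\mathcal D(e)+\epsilon\big)\le16\eta/\kappa .$$

Let $A^+$ consist of $A$ and all cells $(c,k+1)$ with $(c,k)\in A$. Since $p_{c,k+1}\le p_{c,k}$,

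$$w(A^+)\le2w(A)\le2\,\Omega(16\eta/\kappa).$$

For every mismatched pair $(c,z)$, the set $A^+$ contains $(c,o_c(z))$ if $o_c(z)$ is finite, and contains $(c,j(z))$ if $j(z)$ is finite.

**Conversion outside the marked cells.** Suppose that $x_{c,k}$ is reconstructed correctly and that neither $(c,k)$ nor $(c',k)$ lies in $A^+$. Put $z=e(x_{c,k})$, so that $o_c(z)=k$. The pair $(c,z)$ cannot be mismatched, so $j(z)=k$. Then $(c',z)$ cannot be mismatched either, so $o_{c'}(z)=k$. This means

$$e(x_{c',k})=z,\qquad g(x_{c,k},c')=d(z,c')=x_{c',k}=g^\star(x_{c,k},c').\tag{8}$$

The pair $(C',K)$ takes the value $(c',k)$ with probability $q_{c'}m_k\le\Lambda q_{c'}p_{c',k}$. A union bound gives

$$\mathrm{dist}(g,g^\star)\le\epsilon+(1+\Lambda)\,w(A^+).$$

The incorrectly reconstructed cells have mass $\epsilon$ and cost at most $\epsilon$, so $\epsilon\le\Omega(\epsilon)\le\Omega(16\eta/\kappa)$. The stated bound follows from $3+2\Lambda\le5\Lambda$.

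If $\eta=0$ and all gaps are positive, then $\epsilon=0$ and $A$ is empty. In that case (8) holds for all $c,c',k$. ∎

## C Proof of Proposition 2

Let $u=\eta/(4+2\lambda)$, and let $A$ be a finite set of cells with $\mathrm{cost}(A)\le u$. Finite sets suffice for the supremum defining $\Omega$. Split $A$ into three parts: the cells with $\gamma_{c,k}\bar\gamma_k\ge1/4$, the remaining cells with $k$ odd, and the remaining cells with $k$ even. Some part $A'$ has $w(A')\ge w(A)/3$.

**Case 1: $A'$ is the first part.** Keep $e^\star$, and change $d^\star(k,c)$ to another point of $\mathbb X$ for each $(c,k)\in A'$. The loss increases by $w(A')\le4u\le\eta$, and

$$\mathrm{dist}(g,g^\star)=\sum_{(c,k)\in A'}q_cm_k\ge w(A')/\Lambda .$$

**Case 2: $A'$ is one of the other parts.** For $(c,k)\in A'$, one of the two gaps is below $1/2$. So $k+1$ is a rank and $m_k/m_{k+1}\le2\Lambda^2$. The inequality $L\le(1+L)(1-\exp(-L))$, applied to $L=\log(m_k/m_{k+1})\ge0$, gives

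$$\log(m_k/m_{k+1})\le(2+2B)\,\bar\gamma_k .$$

Let $G$ be a set of styles. For each $(c,k)\in A'$ with $c\in G$, exchange the codes $k$ and $k+1$ in style $c$, in both $e^\star$ and $d^\star$. The exchanges are disjoint by parity, and reconstruction stays perfect. Since $I(Z;C)=\sum_cq_c\mathrm{KL}(r_c\|m)-\mathrm{KL}(r\|m)$,

$$I(Z;C)\le I(K;C)+\sum_{(c,k)\in A',\,c\in G}q_c(p_{c,k}-p_{c,k+1})\log\frac{m_k}{m_{k+1}}\le I(K;C)+(2+2B)u .$$

The loss therefore increases by at most $(2\lambda+1)u\le\eta$.

If $(c,k)\in A'$, $c\in G$ and $c'\notin G$, the model converts $x_{c,k}$ to $x_{c',k+1}$ and so disagrees with $g^\star$. Put each style occurring in $A'$ into $G$ independently with probability $1/2$. The expected distance from $g^\star$ is at least

$$\tfrac14\sum_{(c,k)\in A'}q_c\,p_{c,k}(1-q_c)\ge\theta\,w(A')/4,$$

and some $G$ achieves at least this value.

In both cases we have a model with excess loss at most $\eta$ and $\mathrm{dist}(g,g^\star)\ge\theta\,w(A)/(12\Lambda)$. On the other hand, $\mathrm{dist}(g,g^\star)\le\mathrm{err}(g)+\mathrm{err}(g^\star)\le2W(\eta)$. Take the supremum over $A$. ∎

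## D Proof of Proposition 3

Let $\mathbb S=\{1,2,\dots\}$, $\mathbb C=\{1,2\}$ and $m_1=\Lambda/(1+\Lambda)$. Distribute the remaining mass proportionally to $(k+k_0)^{-2}$ over $k\ge2$, with $k_0$ so large that $\Lambda m_2<m_1/\Lambda$. Define the conditional laws by

$$p_{1,1}=m_1/\Lambda,\qquad p_{1,k}=\Lambda m_k\ \ (k\ge2),\qquad p_{2,k}=\frac{m_k-q_1p_{1,k}}{1-q_1}.$$

Choose $q_1>0$ so small that $1/\Lambda\le p_{2,k}/m_k\le\Lambda$ for all $k$. Both sequences sum to one and are strictly decreasing, and the imbalance equals $B$.

Write $p_k=p_{1,k}$ and take $M$ large. Modify $g^\star$ in style 1 only. Encode rank $M$ as $1$, encode each rank $k>M$ as $k-1$, and decode every rank except $M$ correctly. The new model $g_M$ has $\mathrm{rec}(g_M)=q_1p_M$.

We compute the change in $\mathrm{KL}(r_1\|m)$ as $M\to\infty$. The derivative of $v\log(v/m_1)$ at $p_1$ is $1-B$, so code $1$ contributes $(1-B+o(1))p_M$. The codes $k\ge M$ contribute

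$$\sum_{k>M}p_k\log\frac{p_k}{m_{k-1}}-B\sum_{k\ge M}p_k=-Bp_M-\sum_{k>M}p_k\log\frac{p_{k-1}}{p_k}=-(B+1+o(1))\,p_M .$$

The last step uses $p_{k-1}/p_k\to1$, which gives $p_k\log(p_{k-1}/p_k)=(1+o(1))(p_{k-1}-p_k)$, and then telescoping.

The bound $I(Z;C)\le\sum_cq_c\mathrm{KL}(r_c\|m)$ is an equality for $g^\star$. Hence, for $\lambda>1/(2B)$ and large $M$,

$$\mathcal L_\lambda(g_M)-\mathcal L_\lambda(g^\star)\le q_1p_M\big(1-2\lambda B+o(1)\big)<0 .$$

Every exact converter reconstructs perfectly, so by Lemma 1 its loss is at least $\mathcal L_\lambda(g^\star)$. ∎

## E Proof of Theorem 2

**Upper bound.** Fix a style $c$ and write $p_k=p_{c,k}$. Let $Y_k$ count the occurrences of $x_{c,k}$ in the sample. Put

$$a_k=\sqrt{np_k},\qquad h_k=a_k-a_{k+1},\qquad\Sigma=\sum_kp_k\exp(-h_k^2/8).$$

Since $h_k\ge a_k\gamma_{c,k}/2$, the average of $\Sigma$ over styles is at most $\Psi(n/32)$.

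For ranks $i<j$, Markov's inequality applied to $(p_i/p_j)^{(Y_j-Y_i)/2}$ gives

$$P(Y_j\ge Y_i)\le\big(1-(\sqrt{p_i}-\sqrt{p_j})^2\big)^n\le\exp\big(-(a_i-a_j)^2\big).\tag{9}$$

We also need

$$p_i\,P\big(Y_j\ge\max(Y_i,1)\big)\le12\,p_j\exp\big(-(a_i-a_j)^2/8\big).\tag{10}$$

For $p_i\le4p_j$, this follows from (9). For $p_i>4p_j$, the probability in (10) is at most

$$\mathbb E\big[Y_j2^{Y_j-Y_i}\big]=2np_j(1+p_j-p_i/2)^{n-1}\le4np_j\exp(-a_i^2/4),$$

because the base lies in $[1/2,\,1-p_i/4]$. Multiplying by $p_i$ and using $4a^2\exp(-a^2/8)\le12$ proves (10).

Call rank $k$ *safe* if $Y_k\ge1$, $Y_i>Y_k$ for all $i<k$, and $Y_j<Y_k$ for all $j>k$. A safe rank equals its empirical rank. Let $J=\{k:h_k\ge1\}$. The numbers $a_k$ with $k\in J$ are at mutual distance at least one. For $h\ge0$,

$$\sum_{l\ge0}\exp\big(-(h+l)^2/8\big)\le4\exp(-h^2/8).\tag{11}$$

We bound $\sum_kp_kP(k\text{ is unsafe})$ in four parts.

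- The ranks outside $J$ contribute at most $\exp(1/8)\,\Sigma\le2\Sigma$.
- The events $Y_k=0$ contribute at most $\sum_kp_k\exp(-a_k^2)\le\Sigma$.
- Consider the events $Y_j\ge Y_k\ge1$ with $k\in J$ and $j>k$. For fixed $j$, the differences $a_k-a_j$ are at least $h_{j-1}$ and are separated by at least one. By (10) and (11), these events contribute at most $48\sum_{j\ge2}p_j\exp(-h_{j-1}^2/8)\le48\Sigma$.
- Consider the events $Y_k\ge Y_i$ with $k\in J$ and $i<k$. For fixed $i$, the differences $a_i-a_k$ are at least $h_i$ and are separated by at least one. By (9), (11) and $p_k\le p_i$, these events contribute at most $4\Sigma$.

The total is at most $55\Sigma$. Since $b=0$, empirical rank matching converts correctly whenever $K$ is safe in both $C$ and $C'$. Using $m_k\le\Lambda p_{c,k}$ for the target style, its expected error is at most

$$55(1+\Lambda)\,\Psi(n/32)\le110\,\Lambda\,\Psi(n/32).$$

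**Lower bound.** Since $b=0$, we may write $s_k=s_{c,k}$. Split the cells into three classes: those with $\gamma_{c,k}>1/2$, the remaining cells with $k$ odd, and the remaining cells with $k$ even. Some class $A$ carries at least a third of the series $\Psi(8n)$.

Fix an injection $f_0$ whose image omits infinitely many integers. Draw a random injection $f$ by giving each $(c,k)\in A$ an independent fair bit. If $A$ is the first class, the bit decides whether $f_0(s_k,c)$ is replaced by an unused integer reserved for that cell. Otherwise, it decides whether $f_0(s_k,c)$ and $f_0(s_{k+1},c)$ are exchanged.

Fix $(c,k)\in A$ and condition on all other bits. Consider converting content $s_k$ from a style $c_0\ne c$ into style $c$. A correct output identifies the bit, and only the sample from style $c$ carries information about it. Abbreviate $p=p_{c,k}$ and $\gamma=\gamma_{c,k}$, and recall that $1-y\ge\exp(-2y)$ on $[0,1/2]$.

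In the first class, the sample reveals nothing unless $s_k$ is drawn. The error probability is therefore at least

$$\tfrac12(1-p)^n\ge\tfrac12\exp(-8np\gamma^2).$$

In the other classes, the two possible laws of one observation have Hellinger affinity $1-y$, where

$$y=\big(\sqrt{p_{c,k}}-\sqrt{p_{c,k+1}}\big)^2\le p\gamma^2\le\tfrac14 .$$

Let $Q_0$ and $Q_1$ be the two laws of the whole sample from style $c$. By Cauchy–Schwarz, the error probability is at least

$$\tfrac12\sum\min(Q_0,Q_1)\ge\tfrac14\Big(\sum\sqrt{Q_0Q_1}\Big)^2=\tfrac14(1-y)^{2n}\ge\tfrac14\exp(-4np\gamma^2).$$

In every class, the error probability is thus at least $\frac14\exp(-8np\gamma^2)$. The events $\{K=k,\ C'=c,\ C\ne c\}$ are disjoint for different cells, and each has probability

$$q_c\sum_{c_0\ne c}q_{c_0}p_{c_0,k}\ge\theta\Lambda^{-2}q_c\,p_{c,k}.$$

Summing over $A$, every learner has error at least $\theta\,\Psi(8n)/(12\Lambda^2)$ on average over $f$. The supremum over $f$ is at least this average. ∎

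## F Limitations

The results concern discrete content, deterministic generators and deterministic encoders. On infinite alphabets, Assumption 2 is a real restriction. The constants depend on $B$, $\lambda$ and $\theta$, and the upper and lower bounds evaluate $\Omega$ and $\Psi$ at arguments that differ by a constant factor. Proposition 2 ranges over all models, so a restricted architecture may avoid the errors it constructs. We do not analyze whether a particular optimizer reaches a given loss.
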